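# Sharp Thresholds for Lossless Transfer of Squared Exponential Gaussian Process Summaries Between Support Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a local summary in Gaussian process decentralized data fusion can be moved to a new support set without loss. We assume a squared exponential covariance with known hyperparameters and positive noise, in dimension $d\ge2$. The old support set is any set of $m\ge 2d(d+2)$ points not lying in a hyperplane, grids included, and the new one is not contained in it. The summary is stored exactly and encapsulates one block of $n$ observations, whose locations have a positive density.

The matrix part of the summary can be transferred without loss, almost surely, if and only if $nd<m(m+1)/2$. In this range it determines every observed location. The whole summary can be so transferred if and only if $n\le m$. Between the two thresholds, we find the least possible mean squared error of the transferred posterior mean. The lower bounds hold for every transfer mechanism. The matching mechanism is information-theoretic, and we do not claim that it is efficient.

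## 1 Introduction

A team of mobile sensing agents can predict a large environmental phenomenon without exchanging raw data. In *Gaussian process decentralized data fusion* (Chen et al. 2015), each agent compresses its observations into a vector and a matrix indexed by a small *support set*. Ouyang and Low (2018) let the agents choose and switch their own support sets, so that summaries must be transferred from one support set to another. They reason that an exact transfer would require recovering the discarded data, which they take to be impossible. They therefore design an approximate mechanism and bound its loss. Streaming GP methods also change their support sets by approximation (Csató and Opper 2002; Bui, Nguyen, and Turner 2017).

It is natural to ask how much of this loss is unavoidable. Existing work on data recovery, which includes attacks on GP models (Grosse, Smith, and Backes 2018), does not settle this, for three reasons.

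(a) Subspace methods (Schmidt 1986) read locations from the column space of a matrix. They stop working once the number $n$ of observations reaches the support set size $m$.

(b) General identifiability theorems (Sontag 2002; Amir et al. 2023) and reconstruction from kernel predictions (Barzilai et al. 2025) use independently chosen measurements, at least as many as there are unknowns. The entries of a summary share only $m$ support points, so this approach reaches $nd=O(m)$, and only for random support sets.

(c) Sharp thresholds are known for sums of powers of linear forms (Alexander and Hirschowitz 1995; Chiantini, Ottaviani, and Vannieuwenhoven 2017). A local summary is neither algebraic in the locations nor a sum over them.

This paper gives the exact thresholds under the assumptions in the abstract (Section 3). Our main contribution is that the $m(m+1)/2$ entries of the summary matrix determine almost every set of $n$ locations as soon as they outnumber the $nd$ coordinates. The matrix can then be transferred exactly to any support set, however distant. If they do not outnumber the coordinates, no mechanism can almost surely recover the posterior variance at even one new point. For the posterior mean, the threshold is $n=m$.

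The uniqueness proof uses the theorem of Ax (1971) on exponentials. Its outline, in which two configurations with equal measurements must share their linear dependencies, is inspired by Connelly's (2005) argument for global rigidity. The rank computation uses rigidity of frameworks and a decomposition of a graph into stars. Obtaining stars from orientations is a classical device (see Tarsi 1981).

## 2 Background and Notations

**Gaussian Process Model.** After rescaling, the phenomenon is a zero-mean GP on $\mathbb R^d$ with covariance $k(x,x')=\exp(-\|x-x'\|^2/2)$, observed with independent noise of variance $\tau>0$. Write $K_{\mathcal{AB}}=(k(a,b))_{a\in\mathcal A,b\in\mathcal B}$. An agent observes $y\sim\mathcal N(0,K_{\mathcal{DD}}+\tau I)$ at locations $\mathcal D=(x_1,\dots,x_n)$, where $n\geq1$. For finite sets $\mathcal A,\mathcal B$, let
$$
\omega_{\mathcal A}=K_{\mathcal{AD}}(K_{\mathcal{DD}}+\tau I)^{-1}y,\qquad
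\Phi_{\mathcal{AB}}=K_{\mathcal{AD}}(K_{\mathcal{DD}}+\tau I)^{-1}K_{\mathcal{DB}} .
$$
Thus $\omega_s$ is the posterior mean at $s$, and $1-\Phi_{ss}$ is the posterior variance.

**Definition 1 (Summary).** The summary on a support set $\mathcal S$ is $(\omega_{\mathcal S},\Phi_{\mathcal{SS}})$.

This is the *prior summary* of Ouyang and Low (2018). Their *local summary* $(\nu,\Psi)$ carries the same information. With $\Sigma$ the known prior covariance on $\mathcal S$, the matrix inverse lemma gives
$$
(\nu,\Psi)=\Sigma(\Sigma-\Phi)^{-1}(\omega,\Phi),\qquad
(\omega,\Phi)=\Sigma(\Sigma+\Psi)^{-1}(\nu,\Psi).
$$
Exact transfer of the matrix, or of the whole summary, therefore means the same in both forms.

**Definition 2 (Transfer Mechanism).** A transfer mechanism from $\mathcal S$ to $\mathcal S'$ is a Borel map from $(\omega_{\mathcal S},\Phi_{\mathcal{SS}})$ to an estimate $(\hat\omega,\hat\Phi)$ of $(\omega_{\mathcal S'},\Phi_{\mathcal S'\mathcal S'})$. It may depend on $\mathcal S$, $\mathcal S'$, $\tau$, and $n$.

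The mechanism of Ouyang and Low outputs $(Q\omega_{\mathcal S},Q\Phi_{\mathcal{SS}}Q^\top)$, where $Q=K_{\mathcal S'\mathcal S}\Sigma^{-1}$.

**Standing Assumptions.** Throughout the paper:

- $d\ge2$, and $\mathcal S$ consists of $m\ge2d(d+2)$ points not lying in a hyperplane.
- $\mathcal S'$ is finite and contains a point $s'\notin\mathcal S$.
- $\mathcal D$ has an everywhere positive density on $\mathbb R^{nd}$.

We write $M=m(m+1)/2$.

## 3 Limits of Transfer Between Support Sets

**Recovering Locations from a Summary.** We study the maps
$$
F_0(\mathcal D)=\Phi_{\mathcal{SS}}\in\mathbb R^{M},\qquad
F_1(\mathcal D)=(\Phi_{\mathcal{SS}},\Phi_{s's'})\in\mathbb R^{M+1}.
$$
The first gives the positive results and the second the lower bounds.

**Proposition 1.** *For $r\in\{0,1\}$ and every $n$, the Jacobian of $F_r$ has rank $\min(nd,M+r)$ almost everywhere.*

Its proof is in Appendix B. Full rank gives only local uniqueness. The next result excludes all other configurations of at most $n$ points.

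**Proposition 2.** *Let $r\in\{0,1\}$ and $nd<M+r$. For almost every $\mathcal D$, each tuple $\mathcal D'$ of at most $n$ locations with $F_r(\mathcal D')=F_r(\mathcal D)$ is a reordering of $\mathcal D$.*

Its proof is in Appendix C.

*Remark.* Both results hold on grids, although $k(s,x)k(u,x)$ depends on $s,u\in\mathcal S$ only through $s+u$, up to a known factor. On a grid, the quadratic threshold comes from the correlations between observations in $(K_{\mathcal{DD}}+\tau I)^{-1}$.

**Lossless Transfer.** Proposition 2 suggests the following mechanism, which does not need to know $n$.

> **Algorithm 1.** Given $(\omega_{\mathcal S},\Phi_{\mathcal{SS}})$:
> 1. Find a shortest tuple $\hat{\mathcal D}$ with $F_0(\hat{\mathcal D})=\Phi_{\mathcal{SS}}$.
> 2. Output $\hat\Phi=\Phi_{\mathcal S'\mathcal S'}(\hat{\mathcal D})$ and $\hat\omega=\Phi_{\mathcal S'\mathcal S}(\hat{\mathcal D})\,\Phi_{\mathcal{SS}}^{+}\,\omega_{\mathcal S}$, where $+$ denotes the pseudoinverse.

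**Theorem 1 (Matrix).** *Under the standing assumptions:*

*(a) If $nd<M$, Algorithm 1 outputs $\Phi_{\mathcal S'\mathcal S'}$ almost surely.*

*(b) If $nd=M$, every mechanism has $\hat\Phi_{s's'}\ne\Phi_{s's'}$ with positive probability.*

*(c) If $nd>M$, every mechanism has $\hat\Phi_{s's'}\ne\Phi_{s's'}$ almost surely.*

*The mechanism of Ouyang and Low has $\hat\Phi_{s's'}\ne\Phi_{s's'}$ almost surely for every $n$.*

**Theorem 2 (Vector).** *Under the standing assumptions, every mechanism satisfies*
$$
\mathbb E\big[\|\hat\omega-\omega_{\mathcal S'}\|^2\mid\mathcal D\big]\ \ge\
\operatorname{tr}\big(\Phi_{\mathcal S'\mathcal S'}-\Phi_{\mathcal S'\mathcal S}\Phi_{\mathcal{SS}}^{+}\Phi_{\mathcal{SS}'}\big).
$$
*If $nd<M$, Algorithm 1 attains equality almost surely. The right side is almost surely zero if $n\le m$, and almost surely positive if $n>m$. Hence the whole summary can be transferred exactly, almost surely, if and only if $n\le m$.*

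Their proofs are in Appendix D.

**Size of the Loss.** Below the matrix threshold, the loss vanishes linearly with the error in the stored matrix. One observation beyond it, a summary can conceal whether a distant point was observed at all.

**Proposition 3.** *(a) Let $nd<M$. For almost every $\mathcal D$ there is a finite $C$, depending on $\mathcal D$, such that all $n$-tuples $\mathcal D'$ satisfy*
$$
\|\Phi_{\mathcal S'\mathcal S'}(\mathcal D')-\Phi_{\mathcal S'\mathcal S'}(\mathcal D)\|\le C\,\|F_0(\mathcal D')-F_0(\mathcal D)\|.
$$
*(b) Let $(n-1)d\ge M$ and $\eta>0$. For every $s'$ far enough from $\mathcal S$, there are two datasets of size $n$ with identical summaries on $\mathcal S$ whose posterior variances at $s'$ differ by at least $1/(1+\tau)-\eta$.*

Its proof is in Appendix E.

## 4 Discussion

**Size of the Thresholds.** Ouyang and Low (2018) use planar support sets of sizes $18$ and $64$ in their simulated and indoor lighting experiments. For these sizes, Theorem 1(a) allows $85$ and $1039$ locations per summary. Their agents gather $25$ observations each in the first experiment, and $1200$ in total over eight local areas in the second. The sizes used in practice can thus lie well below the matrix threshold.

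**Repeated Transfer and Privacy.** For fixed data with $n\le m$, Algorithm 1 is almost surely exact along any fixed sequence of size-$m$ support sets satisfying our assumptions, so no loss accumulates. For the matrix alone, $nd<M$ suffices. In that range, an exactly transmitted summary also reveals where its sender took measurements.

**Limitations.** We give no efficient algorithm for Step 1 and no uniform bound on the constant in Proposition 3(a). Below the threshold the locations take fewer numbers than the matrix, so the result offers no memory saving. The almost-sure statements do not cover observation locations confined to a lattice, and we do not treat sums of summaries of separate blocks. The condition $m\ge2d(d+2)$ is not optimized.

## 5 Conclusion

This paper locates the point at which loss in transferring a GP summary becomes unavoidable. Under the standing assumptions, posterior covariances can be transferred exactly for fewer than $m(m+1)/(2d)$ observations, and posterior means for at most $m$. No mechanism extends either range. It remains open whether the matrix threshold can be approached in polynomial time.

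## A Preliminaries

Write $X$ for the tuple $\mathcal D$. Translate so that $0\in\mathcal S$; then $\mathcal S$ spans $\mathbb R^d$. Put $\mathcal T=\mathcal S\cup\{s'\}$, $t=m+1$, and $v(\theta)=(e^{\langle s,\theta\rangle})_{s\in\mathcal T}$. We use three facts.

**(F1)** A real analytic function on a connected open set is either identically zero or nonzero almost everywhere (a.e.). Hence an analytic matrix attains its maximal rank a.e.

**(F2)** Exponentials of distinct real polynomials without constant term are linearly independent over the polynomials. To see this, compare growth along a generic ray. In particular, the vectors $v(\theta)$ span $\mathbb R^{\mathcal T}$. By (F1), $K_{\mathcal AX}$ has full rank a.e. for every finite set $\mathcal A$.

**(F3)** The Cauchy–Schwarz inequality and $K_{XX}+\tau I\succeq\tau I$ give
$$
\max_i\frac{k(s,x_i)^2}{1+\tau}\le\Phi_{ss}\le\frac1\tau\sum_i k(s,x_i)^2. \tag{1}
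$$
Also, $\Phi$ extends continuously to the compact space $(\mathbb R^d\cup\{\infty\})^n$, where points at infinity are deleted. Indeed, their covariances with finite points tend to zero, while $\|(K_{XX}+\tau I)^{-1}\|\le1/\tau$.

Define
$$
V_{si}=e^{\langle s,x_i\rangle}\ \ (s\in\mathcal T),\qquad
G_{ij}=(1+\tau\delta_{ij})e^{\langle x_i,x_j\rangle},\qquad F=VG^{-1}V^\top .
$$
The factors $e^{-\|x_i\|^2/2}$ cancel, so $\Phi_{su}=e^{-(\|s\|^2+\|u\|^2)/2}F_{su}$. Let $\Pi_0$ keep the entries in $\mathcal S\times\mathcal S$, and let $\Pi_1$ also keep the entry $(s',s')$. Up to fixed nonzero factors, which we drop, $F_r=\Pi_rF$.

Write $u\odot w=uw^\top+wu^\top$, and let $\mathbf e$ be the unit vector indexed by $s'$. Then $\ker\Pi_1\subset\ker\Pi_0=\mathbf e\odot\mathbb R^{\mathcal T}$.

## B Proof of Proposition 1

We prove a stronger statement, needed in Appendix C.

A *tilt* is a pair $\xi=(\alpha,\beta)$, where $\alpha\in\mathbb R^{\mathcal T\times n}$ satisfies $\alpha_{0i}=0$ and $\beta$ is a symmetric $n\times n$ matrix. It is *nontrivial* if $\beta\neq0$, or if $\alpha_{si}\ne0$ for some $s\in\mathcal S$ and some $i$. For velocities $\dot X$ and a scalar $\lambda$, put $W=VG^{-1}$ and
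$$
\begin{aligned}
\dot V_{si}&=(\langle s,\dot x_i\rangle+\lambda\alpha_{si})V_{si},\\
\dot G_{ij}&=(\langle\dot x_i,x_j\rangle+\langle x_i,\dot x_j\rangle+\lambda\beta_{ij})G_{ij},\\
\dot F&=\dot VW^\top+W\dot V^\top-W\dot GW^\top .
\end{aligned}\tag{2}
$$
Let $A_r^\xi$ be the linear map $(\dot X,\lambda)\mapsto\Pi_r\dot F$. Its restriction $J_r$ to $\lambda=0$ is the Jacobian of $F_r$.

**Lemma 1.** *For every nontrivial tilt $\xi$ and a.e. $X$,*
$$
\operatorname{rank}J_r=\min(nd,M+r),\qquad \operatorname{rank}A_r^\xi=\min(nd+1,M+r).
$$

Only the lower bounds need proof. Put $n_0=\binom{d+2}{2}$. Our assumption on $m$ gives $n_0\le m-d-1$, so the ranges $n\le m-d-1$, $n_0<n\le t$, and $n>t$ cover every $n$. In the first two, we show that $A_0^\xi$ is injective, which implies all the claims.

### B.1 Decoupling

Formula (2) makes sense with $X,V,G$ as independent variables. Call $(X,V,G)$ *admissible* if $G$ is symmetric and invertible and each column of $V$ has the form $c_iv(\theta_i)$, with arbitrary $c_i\in\mathbb R$ and $\theta_i\in\mathbb R^d$.

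**Lemma 2.** *The a.e. ranks of $J_r$ and $A_r^\xi$ are at least their ranks at any admissible triple.*

*Proof.* A minor, multiplied by a power of $\det G$, is a polynomial in $X$, $V$, and $(G_{ij})_{i\le j}$. Suppose it vanishes identically at $(X,V(X),G(X))$.

Each monomial in $V,G$ then becomes a constant times $e^{\ell(X)+q(X)}$, with $\ell$ linear and $q$ a quadratic form. The form $q$ determines the monomial in $G$. By (F2), for each monomial in $G$ and each $\ell$, the corresponding polynomial coefficients in $X$ sum to zero. Hence the minor vanishes at $(X,V(\Theta),G)$ for all $X$, all $\Theta=(\theta_i)$, and all invertible symmetric $G$.

Finally, $\dot F$ is unchanged by $(V,G)\mapsto(V\Delta,\Delta G\Delta)$ for invertible diagonal $\Delta$. So the minor vanishes at admissible triples with all $c_i\neq0$, and by continuity at all admissible triples. ∎

### B.2 The range $n\le m-d-1$

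Keep only the rows of $V=V(X)$ indexed by $\mathcal S$, and call its columns $v_i$. The subspace
$$
E_i=\big\{\big((\langle s,u\rangle+\lambda\alpha_{si}+c)V_{si}\big)_{s\in\mathcal S}:u\in\mathbb R^d,\ \lambda,c\in\mathbb R\big\}
$$
depends only on $x_i$, contains $v_i$ and $\dot v_i$, and has dimension at most $d+2$. By (F1) and (F2), for a.e. $X$ and every $i$, the other $n-1\le m-d-2$ columns are independent modulo $E_i$. In particular, $V$ and $W$ have independent columns.

Suppose $\Pi_0\dot F=0$. If $w^\top V=0$, then (2) gives $w^\top\dot VW^\top=0$, so $w^\top\dot V=0$. Thus $\dot v_i$ lies in the column space of $V$. Independence modulo $E_i$ makes it a multiple of $v_i$. Its entry at $s=0$ vanishes, so $\dot V=0$. Then (2) gives $\dot G=0$.

We now have $\langle s,\dot x_i\rangle=-\lambda\alpha_{si}$ for all $s\in\mathcal S$. If $\lambda=0$, then $\dot X=0$. Otherwise scale to $\lambda=1$. Then $\dot X$ is determined by $\alpha$ alone, and
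$$
\langle\dot x_i,x_j\rangle+\langle x_i,\dot x_j\rangle+\beta_{ij}=0 .
$$
If this holds for a set of $X$ of positive measure, then $\dot X=0$ and $\beta=0$, so the tilt is trivial. Hence $A_0^\xi$ is injective a.e.

### B.3 The range $n_0<n\le t$

Given a left inverse $P$ of $V$ and vectors $\gamma,\dot\gamma\in\mathbb R^n$, define
$$
L(\dot X,\lambda,\dot\gamma)=\dot G-GP\dot V-(GP\dot V)^\top+\gamma\odot\dot\gamma .
$$
When $G$ is invertible, $GPW=I$, so
$$
L=-GP\dot FP^\top G+\gamma\odot\dot\gamma. \tag{3}
$$
The *band* consists of the entries $(i,j)$ with $|i-j|\le d+1$. Symmetric entries are identified.

**Lemma 3.** *Let $n_0<n\le t$ and let $\xi$ be nontrivial. There are an admissible triple with $X$ in general position, a left inverse $P$ of $V$, and $\gamma\ne0$ with $GP\mathbf e\in\mathbb R\gamma$, such that $L$ is injective. It remains injective when only the band and one suitable further entry are kept.*

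*Proof.* Take the columns of $V$ to be $v(\theta_i)/\sum_{s\in\mathcal S}e^{\langle s,\theta_i\rangle}$. They are independent for a.e. $\Theta$. If $c$ is the indicator vector of $\mathcal S$, then $c^\top V=\mathbf1^\top$. From any left inverse $P_0$, form
$$
P=P_0+\mathbf1(c^\top-\mathbf1^\top P_0)/n .
$$
This is a left inverse with $\mathbf1^\top P=c^\top$. Define
$$
z_i=(x_i,\gamma_i),\quad \dot z_i=(\dot x_i,\dot\gamma_i),\quad
p_i=\Big(\sum_{s\in\mathcal S}V_{si}\,s,\ 0\Big),\quad
\pi_i=\sum_{s\in\mathcal S}V_{si}\alpha_{si}.
$$
First evaluate $L$ at the singular matrix $G=\mathbf1\mathbf1^\top$. Then $(GP\dot V)_{ij}=\langle p_j,\dot z_j\rangle+\lambda\pi_j$, and therefore
$$
L_{ii}=2\langle z_i-p_i,\dot z_i\rangle+\lambda(\beta_{ii}-2\pi_i), \tag{4}
$$
$$
L_{ii}+L_{jj}-2L_{ij}=2\langle z_i-z_j,\dot z_i-\dot z_j\rangle+\lambda(\beta_{ii}+\beta_{jj}-2\beta_{ij}). \tag{5}
$$
These expressions are analytic in $(Z,\Theta)$, where $Z=(z_i)$.

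*Claim 1. For any $n\ge n_0$ and a.e. $(Z,\Theta)$, if $\lambda=0$ and $L$ vanishes on the band, then $\dot Z=0$.*

The first $d+2$ points form a simplex in $\mathbb R^{d+1}$. By (5), their velocities have the form $\dot z_i=Cz_i+b$ with $C$ skew-symmetric. Each later point is tied by (5) to its $d+1$ predecessors, in independent directions, so it obeys the same formula. Equation (4) becomes
$$
\langle z_i-p_i,\,Cp_i+b\rangle=0 .
$$
This is a linear condition on the $n_0$-dimensional space of pairs $(C,b)$.

The Jacobian of $\theta_i\mapsto\sum_{s\in\mathcal S}V_{si}s$ is the covariance matrix of a distribution with support $\mathcal S$, and so is positive definite. Hence $p_i$ covers an open subset of $\mathbb R^d\times\{0\}$. A pair satisfying the condition for all $(z_i,\theta_i)$ therefore has $b=0$ and $\operatorname{rank}C\le1$, so $C=0$. Thus some $n_0$ of these conditions are independent. By (F1), almost every choice of $n_0$ of them is independent, which proves the claim.

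*Claim 2. For a.e. $(Z,\Theta)$, $L$ is injective.*

By (F1), one example suffices. At least one of the following holds:

1. $\beta_{ii}+\beta_{jj}\neq2\beta_{ij}$ for some $i\ne j$.
2. $\beta_{ii}\ne2\pi_i$ for some $i$ and some $\theta_i$.

Indeed, if the second fails, (F2) gives $\beta_{ii}=2\alpha_{si}$ for all $s\in\mathcal S$. Taking $s=0$ shows that these numbers all vanish. If the first also fails, then $\beta=0$ and the tilt is trivial.

Choose the $n-1\ge n_0$ points other than $i$ generically. Set $z_i=z_j$ in the first case. In the second, take the given $\theta_i$ and set $z_i=p_i$. If $L=0$, then (5) or (4), respectively, forces $\lambda=0$. Claim 1 shows that the other points have zero velocity. They affinely span $\mathbb R^{d+1}$, so (5) gives $\dot z_i=0$. This proves the claim.

Now fix $(Z,\Theta)$ satisfying both claims, with $X$ in general position, $\gamma\ne0$, and $V$ of full column rank. The band entries of $L$ have a kernel of dimension at most one. One further entry therefore gives injectivity.

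Let $h=P\mathbf e$, so that $\mathbf1^\top h=c^\top\mathbf e=0$. If $h\ne0$, choose an invertible symmetric $G_1$ with $G_1h=\gamma$; a multiple of a reflection will do. If $h=0$, take $G_1=I$. For small $\epsilon\ne0$, the matrix $G=\mathbf1\mathbf1^\top+\epsilon G_1$ is invertible, satisfies $Gh\in\mathbb R\gamma$, and preserves injectivity. ∎

At this triple, suppose $\Pi_0\dot F=0$. Then $\dot F=\mathbf e\odot w$ for some $w$, so (3) gives $L(\dot X,\lambda,\dot\gamma)=0$ for some $\dot\gamma$. Hence $(\dot X,\lambda)=0$. Lemma 2 now proves Lemma 1 in this range.

### B.4 The range $n>t$

A *star* is a set of edges with a common endpoint, its *center*. It may include the loop at the center. We use Landau's (1953) theorem: integers $w_1,\dots,w_N$ with sum $\binom N2$ are the out-degrees of a tournament if every $j$ of them sum to at least $\binom j2$.

**Lemma 4.** *Let $t>2d(d+2)$. Suppose a graph on $\{1,\dots,t\}$, with loops allowed, contains all edges $ab$ with $|a-b|>d+1$, except possibly one. Then its edges can be partitioned into stars of $d$ edges and at most one smaller star.*

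*Proof.* It suffices to assign each edge to an endpoint so that all vertices but one receive a multiple of $d$ edges.

Among the vertices $1+(d+2)j$, $0\le j\le2d$, choose $2d$ that form a clique $\mathcal C$. Every other vertex has at least $2d-3\ge d-1$ neighbors in $\mathcal C$. Assign loops, and edges disjoint from $\mathcal C$, arbitrarily. Let each vertex outside $\mathcal C$ take at most $d-1$ of its edges to $\mathcal C$, so as to reach a multiple of $d$. Assign its remaining edges to their endpoints in $\mathcal C$.

Choose integers $(w_a)_{a\in\mathcal C}$ with sum $\binom{2d}2$ that bring all but one of the loads in $\mathcal C$ to multiples of $d$. Among these choices, minimize $\sum w_a^2$. Then $|w_a-w_b|\le d$, since otherwise we could move $d$ from the larger to the smaller. Any $j$ of these integers therefore have mean at least
$$
\frac{2d-1}{2}-\frac{2d-j}{2}=\frac{j-1}{2}.
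$$
Landau's theorem assigns the edges of the clique as required. ∎

Renumber the points so that the tilt is nontrivial on the first $t$, which we call *anchors*. The others are *satellites*. Apply Lemma 3 to the anchors to obtain $(X_A,V_A,G_A)$, $P=V_A^{-1}$, and $\gamma$.

We represent $\dot F$ by $-G_AP\dot FP^\top G_A$, which is an invertible change of coordinates. Since $G_AP\mathbf e\neq0$, the space $\ker\Pi_0$ becomes $\gamma\odot\mathbb R^t$.

Let $\iota=0$ when treating $J_r$ and $\iota=1$ when treating $A_r^\xi$. Let $U$ be the span of $\ker\Pi_r$, the $td$ anchor columns, and, if $\iota=1$, the $\lambda$ column, all for the anchor triple. By (3) and Lemma 3,
$$
\dim U=\dim\ker\Pi_r+td+\iota .
$$
Moreover, restriction to some $\dim U$ entries, all but at most one in the band, is an isomorphism on $U$.

Let $\mathcal E$ be the set of remaining entries. Then $|\mathcal E|=M+r-td-\iota$, and the symmetric matrix units $E_{ab}$, $ab\in\mathcal E$, form a basis modulo $U$. Partition $\mathcal E$ by Lemma 4. Give one star to each satellite, full stars first, until the stars or the satellites run out. This covers $\min((n-t)d,|\mathcal E|)$ entries.

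For a $t\times(n-t)$ matrix $B$ and small $\epsilon$, consider the admissible triple with
$$
V=(V_A\ \ 0),\qquad G=\begin{pmatrix}G_A&\epsilon B\\ \epsilon B^\top&I\end{pmatrix}.
$$
As $\epsilon\to0$, the anchor columns and the $\lambda$ column tend to those of the anchor triple.

Here $F=V_AH^{-1}V_A^\top$ with $H=G_A-\epsilon^2BB^\top$. Give satellite $i$ the velocity $u$. Differentiating the Schur complement $H$ along (2) yields $\dot H=-\epsilon^2Y_i(u)$, where
$$
Y_i(u)_{ab}=\langle x_a+x_b-2x_i,\,u\rangle\,B_{ai}B_{bi}.
$$
In our coordinates the corresponding column is $G_AH^{-1}\dot HH^{-1}G_A$. After division by $-\epsilon^2$, it tends to $Y_i(u)$.

It remains to choose $B$ and the satellite locations. Give a satellite without a star a zero column of $B$. Suppose satellite $i$ has a star with center $a$ and set of other endpoints $N$.

- Set $B_{ai}=1$, $B_{bi}=\eta$ for $b\in N$, and the rest of column $i$ to zero.
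- If the star has no loop, put $u_0=0$. Otherwise $|N|<d$, and we take a unit vector $u_0$ orthogonal to every $x_b-x_a$, $b\in N$.
- Put $x_i=x_a-u_0/2$.
- Let $(u_b)_{b\in N}$ be the basis dual to $(x_b-x_a)_{b\in N}$ within their span. It exists by general position.

Then $Y_i(u)_{aa}=\langle u_0,u\rangle$, and $Y_i(u)_{ab}=\eta\langle x_b-x_a+u_0,u\rangle$ for $b\in N$. All other entries are $O(\eta^2)$. As $\eta\to0$, we obtain $Y_i(u_b)/\eta\to E_{ab}$. If there is a loop, we also obtain $Y_i(u_0)\to E_{aa}$.

Linear independence is an open condition. Taking $\eta$ small and then $\epsilon$ small gives rank, modulo $\ker\Pi_r$, at least
$$
td+\iota+\min\big((n-t)d,|\mathcal E|\big)=\min(nd+\iota,M+r).
$$
With Lemma 2, this proves Lemma 1 and Proposition 1. ∎

## C Proof of Proposition 2

We use the following case of Theorem 3 of Ax (1971).

> Let $f_1,\dots,f_\rho$ be real analytic functions on a ball, linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(f_1,\dots,f_\rho,e^{f_1},\dots,e^{f_\rho})$ has transcendence degree over $\mathbb R$ at least $\rho$ plus the generic rank of the Jacobian of $(f_1,\dots,f_\rho)$.

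**Step 1: A local family of competitors.** Suppose the proposition fails for competitors with $n'\le n$ points. Consider the pairs $(X,X')$ with $F_r(X)=F_r(X')$ and $X'$ not a reordering of $X$. They form a semianalytic set, which is a countable union of analytic submanifolds (Bierstone and Milman 1988).

The projection of this set to $X$ is not null. By Sard's theorem, the projection is a submersion at some point of one of the submanifolds. So there is an analytic map $g$ on a ball $\Omega\subset\mathbb R^{nd}$ such that $X'=g(X)$ is always a competitor of $X$. Differentiation gives
$$
J_r(X)=J_r(X')\,Dg(X). \tag{6}
$$
The left side has rank $nd$ a.e., so $n'=n$. After shrinking $\Omega$, the map $g$ is a diffeomorphism onto an open set, and both Jacobians in (6) are injective. Write $J=J_r(X)$ and $J'=J_r(X')$.

**Step 2: Linear relations between exponents.** Call the functions $\langle s,x_i\rangle$, $s\in\mathcal T$, and $\langle x_i,x_j\rangle$ on $\Omega$ the *exponents of $X$*. Define the exponents of $X'$ likewise, and let $\mathcal Q'$ be their rational span. We claim that
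$$
\langle s,x_i\rangle\in\mathcal Q'+\mathbb R\ \ (s\in\mathcal S),\qquad
\langle x_i,x_j\rangle\in\mathcal Q'+\mathbb R. \tag{7}
$$

Otherwise, some $\mathbb Q$-linear functional $\chi$, with rational values, vanishes on $\mathcal Q'+\mathbb R$ but not on one of these functions. Then $\alpha_{si}=\chi(\langle s,x_i\rangle)$ and $\beta_{ij}=\chi(\langle x_i,x_j\rangle)$ define a nontrivial tilt $\xi$.

The additive group generated by the exponents of $X$ and $X'$ is, modulo constants, finitely generated and torsion-free. Choose elements $f_1,\dots,f_\rho$ of the group that represent a basis, and put
$$
\mathbb K=\mathbb R(f_1,\dots,f_\rho,e^{f_1},\dots,e^{f_\rho}).
$$
This field contains every exponent and its exponential. Since $\mathcal S$ spans $\mathbb R^d$, the coordinates of $X$ and $X'$ are real affine combinations of the $f_l$. They therefore lie in $\mathbb K$, and the Jacobian of $(f_l)$ has rank $nd$.

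By Ax's theorem, the $\mathbb R$-derivations $\delta:\mathbb K\to\mathbb K$ form a $\mathbb K$-vector space of dimension at least $\rho+nd$. Consider the linear map
$$
\delta\longmapsto\big(e^{-f_l}\,\delta e^{f_l}-\delta f_l\big)_{l\le\rho}\in\mathbb K^\rho. \tag{8}
$$
A derivation in its kernel obeys the ordinary chain rule on all our exponentials. Applying it to $F_r(X)=F_r(X')$ gives $J\,\delta X=J'\,\delta X'$. If also $\delta X=0$, then $\delta X'=0$. Each $f_l$ is a polynomial in $(X,X')$, so $\delta f_l=\delta e^{f_l}=0$ and $\delta=0$. The kernel thus has dimension at most $nd$, and (8) is surjective.

Choose $\delta$ with image $(\chi(f_l))_l$. Every exponent $q$ is an integer combination of the $f_l$ plus a constant, so
$$
\delta e^q=(\delta q+\chi(q))\,e^q .
$$
Apply $\delta$ to $F_r(X)=F_r(X')$. Using (2), (6), and $\chi(\mathcal Q')=0$, we get
$$
A_r^\xi(\delta X,1)=J'\,\delta X'=J\,(Dg)^{-1}\delta X' .
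$$
So the $\lambda$ column of $A_r^\xi$ is a combination of its other columns, over the field of fractions of analytic functions on $\Omega$. Hence $A_r^\xi$ has rank at most $nd$ on $\Omega$. This contradicts Lemma 1, because $nd+1\le M+r$, and proves (7).

**Step 3: The map $g$ is affine.** By (7), on the open set $g(\Omega)$, each coordinate of $x_i$ is a real polynomial of degree at most two in $X'$. The same is true of $\|x_i\|^2$. The quartic part of $\|x_i\|^2$ is the sum of the squares of the quadratic parts of the coordinates, so those parts vanish.

Thus $g^{-1}$ is affine, and $g(X)=\Gamma X+b$ with $\Gamma$ invertible. By analyticity,
$$
\Phi_{\mathcal{SS}}(\Gamma X+b)=\Phi_{\mathcal{SS}}(X)\quad\text{for all }X\in\mathbb R^{nd}.
$$

**Step 4: The map $g$ is a reordering.** By (1), $\Phi_{\mathcal{SS}}(\ell X)\to0$ as $\ell\to\infty$ exactly when no $x_i$ is zero. Likewise, $\Phi_{\mathcal{SS}}(\ell\Gamma X+b)\to0$ exactly when no point of $\Gamma X$ is zero. So $\Gamma$ preserves the union of the subspaces $\{x_i=0\}$, and therefore permutes them.

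After reordering $X'$, we have $x_i'=\Gamma_ix_i+b_i$ with each $\Gamma_i$ invertible. Fix $x_i$ and send the other points to infinity. By (F3), $k(s,x_i')^2=k(s,x_i)^2$ for all $s\in\mathcal S$. Since $\mathcal S$ lies in no hyperplane, $x_i'=x_i$. This contradicts the choice of $g$. ∎

## D Proofs of Theorems 1 and 2

**Theorem 1(a).** By Proposition 2 with $r=0$, Step 1 of Algorithm 1 almost surely returns a reordering of $\mathcal D$.

For measurability, take for each $n<M/d$ a Borel set of full measure on which Proposition 2 holds, and keep its lexicographically sorted tuples. The map $F_0$ is injective on the union of these sets, so it has a Borel inverse by the Lusin–Souslin theorem. Outside its image, let the mechanism output zero.

**Theorem 1(b).** Let $\mathcal B\subset(\mathbb R^d\cup\{\infty\})^n$ be the compact set of tuples with a repeated point or a point at infinity. Its image $F_0(\mathcal B)$ is compact. It is covered by finitely many smooth images of spaces of dimension at most $M-d\le M-2$. Hence it is null.

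Its complement $O\subset\mathbb R^M$ is open and connected. Indeed, the lines joining a given point of $O$ to $F_0(\mathcal B)$ cover a null set, so any two points of $O$ are joined by two segments in $O$.

On unordered tuples in $F_0^{-1}(O)$, the map $F_0$ is a proper smooth map between $M$-dimensional manifolds, with connected target $O$. The number of preimages of a regular value of such a map is constant modulo two. Since $F_0$ is bounded, some values have no preimage, so this number is even.

By Proposition 1, preimages of null sets are null. With Sard's theorem, this shows that $F_0(X)$ is a regular value in $O$ for a.e. $X$. There is then a tuple $X'$, not a reordering of $X$, with $F_0(X')=F_0(X)$ and invertible Jacobian. Since $nd<M+1$, Proposition 2 with $r=1$ gives $\Phi_{s's'}(X')\ne\Phi_{s's'}(X)$ for a.e. such $X$.

Fix such a pair. Choose neighborhoods $\Omega$ and $\Omega'$ that $F_0$ maps diffeomorphically onto the same open set $O'$, and on which $\Phi_{s's'}$ has disjoint ranges. As $O'$ is an open set of positive semidefinite matrices, they are all positive definite.

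Given the locations, $\omega_{\mathcal S}\sim\mathcal N(0,\Phi_{\mathcal{SS}})$. So conditionally on either $\mathcal D\in\Omega$ or $\mathcal D\in\Omega'$, the law of the summary is equivalent to Lebesgue measure on $\mathbb R^m\times O'$. No output is correct in both cases. Every mechanism therefore errs with positive probability.

**Theorem 1(c).** By Proposition 1, $F_1$ is a submersion a.e., so $(\Phi_{\mathcal{SS}},\Phi_{s's'})$ has a density. In particular, $\Phi_{\mathcal{SS}}$ is almost surely nonsingular. Thus $(\omega_{\mathcal S},\Phi_{\mathcal{SS}},\Phi_{s's'})$ has a density, and it lies on the graph of any given Borel function with probability zero.

**The mechanism of Ouyang and Low.** Suppose $(Q\Phi_{\mathcal{SS}}Q^\top)_{s's'}=\Phi_{s's'}$ with positive probability. By (F1), this holds identically. Sending all but one point to infinity gives
$$
k(s',x)^2=\Big(\sum_{s\in\mathcal S}Q_{s's}\,k(s,x)\Big)^2\quad\text{for all }x.
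$$
The left side is positive, so the sum has constant sign and equals $\pm k(s',x)$. This contradicts (F2). ∎

**Theorem 2.** Given $\mathcal D$, the matrix $\Phi_{\mathcal{SS}}$ is fixed, and $(\omega_{\mathcal S},\omega_{\mathcal S'})$ is a centered Gaussian vector whose covariance has blocks $\Phi_{\mathcal{SS}}$, $\Phi_{\mathcal{SS}'}$, $\Phi_{\mathcal S'\mathcal S'}$. The function of $\omega_{\mathcal S}$ with least mean squared error is the conditional mean $\Phi_{\mathcal S'\mathcal S}\Phi_{\mathcal{SS}}^+\omega_{\mathcal S}$, and its error is the stated trace. Algorithm 1 outputs this conditional mean almost surely when $nd<M$.

The trace vanishes exactly when $K_{\mathcal S\cup\mathcal S',\mathcal D}$ and $K_{\mathcal{SD}}$ have equal rank. By (F2), these ranks are almost surely $\min(n,|\mathcal S\cup\mathcal S'|)$ and $\min(n,m)$. They agree exactly when $n\le m$. Finally, $n\le m$ implies $nd<M$, because $m\ge2d$. So in that case Theorem 1(a) supplies the matrix as well. ∎

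## E Proof of Proposition 3

**(a)** Take $\mathcal D$ satisfying Propositions 1 and 2 with $r=0$. Near each reordering of $\mathcal D$, the bound follows from smoothness and injectivity of the Jacobian of $F_0$. The rest of $(\mathbb R^d\cup\{\infty\})^n$ is compact. There, $\|F_0(\mathcal D')-F_0(\mathcal D)\|$ is bounded away from zero by (F3) and Proposition 2, while $\Phi_{\mathcal S'\mathcal S'}$ is bounded.

**(b)** By Proposition 1, $F_0$ is a submersion at some $(n-1)$-tuple $X_0$. Choose a compact $M$-dimensional disc through $X_0$ that $F_0$ maps homeomorphically onto a closed ball centered at $F_0(X_0)$.

By (F3), $F_0(X,x)\to F_0(X)$ uniformly on this disc as $\|x\|\to\infty$. For every sufficiently distant $x$, Brouwer's fixed point theorem gives a tuple $X(x)$ in the disc with $F_0(X(x),x)=F_0(X_0)$.

Take $x=s'$ for one dataset and $x=-s'$ for the other. Their common summary matrix is nonsingular, so their measurements can be chosen to give the same vector $\omega_{\mathcal S}$. By (1), the first dataset has $\Phi_{s's'}\ge1/(1+\tau)$, while the second has $\Phi_{s's'}\to0$ as $\|s'\|\to\infty$. ∎
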